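\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Tout}{T_{\mathrm{out}}}
\newcommand{\Ta}{T_{\alpha}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\munsc}{\texttt{MUNSC}}
\newcommand{\proc}{\texttt{SelectProc}}

\title{A Short Proof of the Constant Approximation Guarantee for Random-Order No-Substitution $k$-Median Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In no-substitution $k$-median clustering, each point of a stream must be accepted or rejected as a center on arrival, and the decision is final. Hess, Moshkovitz and Sabato proved that in any metric space, with probability $1-\delta$ over a random arrival order, their algorithm \munsc\ achieves a constant approximation using $O(k\log^2(k/\delta))$ centers. We give a short proof of this theorem, for the same algorithm with the same parameters. The proof caps all distances at a suitable level, after which an ordinary Chernoff bound suffices. It needs no bin divisions, no case distinctions between types of clusters, and no lower bound on the algorithm's risk estimate.
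\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering summarizes a data set by a few representatives. When the data arrive over time, and choosing a representative means acting on it, the choice may have to be immediate and permanent. This is the \emph{no-substitution} setting of \citet{HS20}. Its central difficulty is that distances are unbounded. Missing a single remote point can ruin the solution, and a few remote points can make a prefix of the stream a poor guide to the rest.

\citet*{HMS21} overcame this difficulty for randomly ordered streams. Their algorithm, \munsc, approximates the optimal $k$-median risk within a constant factor, and the number of centers it selects is independent of the stream length. Their proof passes through an intermediate theorem and thirteen lemmas. It compares a sample with the whole stream by sorting points into bins of growing size, bounds a risk estimate from both sides, and separates clusters first into small and large ones and then into light and heavy ones.

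\paragraph{Main result.}
We give a short proof of their main theorem, restated here as Theorem~\ref{thm:main}. It rests on two observations.

First, although the algorithm deals with remote points by \emph{discarding} them, the analysis can \emph{cap} their distances instead. A capped risk is a sum of bounded terms, so it concentrates. Moreover, a cluster that the sample misses has few points, each of which costs at most the cap. One inequality (Lemma~\ref{lem:transfer}) therefore carries a risk bound from a sample to the whole stream, for clusters of all sizes. We apply it once to the algorithm's reference clustering and once to its output.

Second, the number of selected centers does not depend on the accuracy of the risk estimate. By its very definition, the selection threshold is exceeded by few of the points used to compute it. By symmetry, it is exceeded by few of the points that follow (Lemma~\ref{lem:far}).

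\paragraph{Limitations.}
Our contribution is the proof. The algorithm and its asymptotic guarantees are due to \citet{HMS21}, and we keep their assumptions of a uniformly random order and a known stream length. With a $\beta$-approximate offline subroutine, our calculation gives the factor $257\beta$, where theirs gives $504\beta+281$. We have not optimized this constant.

\paragraph{Paper structure.}
Section~\ref{sec:related} reviews earlier work and the ideas we borrow. Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:alg} states the theorem and the algorithm. The proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:discussion} concludes. The appendices derive the form of the Chernoff bound that we use and deal with rounding.

\section{Related Work}\label{sec:related}

For adversarial orders, \citet{LSS16} and \citet{BR20} gave online clustering algorithms whose number of centers grows with the stream length and the aspect ratio. For random orders, \citet{HS20} obtained a guarantee with an additive error in bounded metric spaces, and \citet{Mo21} obtained a factor exponential in $k$ without assumptions on the data. The closest work is \citet{HMS21}, which contains the only proof of Theorem~\ref{thm:main} that we know of. Table~\ref{tab:compare} compares it with ours.

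\begin{table}[t]
\caption{The two analyses of \munsc.}\label{tab:compare}
\begin{center}
\begin{tabular}{lll}
\toprule
Task & \citet{HMS21} & This work\\
\midrule
Risk on a sample & three linear bin divisions & Chernoff bound for capped sums\\
From sample to stream & small and large clusters & one inequality, used twice\\
Number of far points & lower bound on the estimate & symmetry of two phases\\
Risk in the last phase & light and heavy clusters & Markov's inequality\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

We retain four observations from their proof: spare centers in the reference clustering absorb outliers; every point of a selection phase is within twice the threshold of a selected center; optimal centers are unlikely to arrive before selection starts; and the first few arrivals in a cluster probably include a good center.

Our other ingredients are also known in other contexts. The capped risk is the objective of clustering with uniform penalties, whose connection to outliers goes back to \citet{CKMN01}. It was used for sampling-based clustering by \citet{BVX19}, \citet{BR20} and \citet{GR22}, and implication~\eqref{eq:trim} below is the standard step in that connection \citep[see][Lemma~1]{GR22}. Averaging the triangle inequality over the sampled points of an optimal cluster is common in analyses of uniform sampling \citep{In99,MOP04,HMS21}. Controlling a threshold through its rank in a random sample is familiar from secretary problems \citep[e.g.,][]{Kl05}. The only external result invoked in our proof is Hoeffding's comparison of sampling with and without replacement, stated in Appendix~\ref{ap:chernoff}.

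\section{Setting and Notation}\label{sec:setting}

Let $(X,\rho)$ be a metric space with $n$ points and, as in \citet{HMS21}, let $k\ge2$. For $S,T\subseteq X$ with $T$ nonempty, write $\rho(x,T):=\min_{c\in T}\rho(x,c)$, and define the \emph{risk} $R(S,T):=\sum_{x\in S}\rho(x,T)$. The \emph{trimmed risk} $R_r(S,T)$ is the same sum without its $\lfloor r\rfloor$ largest terms, and is zero if no terms remain. For a function $g$, we write $g(S):=\sum_{x\in S}g(x)$. Ties are resolved by a fixed ordering of $X$. Logarithms may be read as natural or binary.

Let $\OPT=\{c_1^*,\dots,c_k^*\}$ minimize $R(X,\cdot)$ over sets of at most $k$ points, and put $\opt:=R(X,\OPT)$. The \emph{optimal cluster} $C_i^*$ consists of the points whose nearest center in $\OPT$ is $c_i^*$. An offline algorithm $\cA$ is a \emph{$\beta$-approximation}, for $\beta\geq1$, if $\cA(S,m)$ is always a set of at most $m$ points of $S$ whose risk on $S$ is at most $\beta$ times that of the best such set.

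A no-substitution algorithm knows $n$ and sees the points of $X$ one at a time. It can select a point only before the next one arrives, and it can never undo a selection.

\section{The algorithm}\label{sec:alg}

We first state the guarantee, and then describe \munsc\ in full.

\begin{theorem}[{\citealp[Theorem~4.1]{HMS21}}]\label{thm:main}
Let $\delta\in(0,1)$, and let $\cA$ be a $\beta$-approximation. Run \munsc\ on a uniformly random ordering of $X$, and let $\Tout$ be the set it selects. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item $|\Tout|=O(k\log^2(k/\delta))$;
\item $R(X,\Tout)\le 257\beta\cdot R(X,\OPT)$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm structure overview}

Let $\alpha_i:=2^{i-1}\delta/(4k)$, and let $I\geq 0$ be the integer for which $\bar\alpha:=\alpha_{I+1}$ lies in $(1/12,1/6]$. Define
\[
\delta':=\frac{\delta}{I+1},\qquad
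\ell:=\log\frac{32k}{\delta'},\qquad
k_+:=k+38\ell,\qquad
s:=300(k+1)\ell,\qquad
\tau:=\frac{150\ell}{\bar\alpha}.
\]
(In the original notation, $\phi_\alpha=150\ell/\alpha$, $s=2\alpha(k+1)\phi_\alpha$ and $\tau=\phi_{\bar\alpha}$.)

\munsc\ runs $I+1$ copies of the procedure \proc\ on the same stream, and $\Tout$ is the union of their selections. Each copy has three parameters:
\[
(\alpha,\gamma,M)=
\begin{cases}
(\alpha_i,\ 2\alpha_i,\ 1)&\text{in copy } i\le I,\\
(\bar\alpha,\ 1-2\bar\alpha,\ \log(8k_+/\delta'))&\text{in the last copy.}
\end{cases}
\]
Like the original description, we take $\alpha_1n$ to be an integer; Appendix~\ref{ap:round} covers arbitrary $n$. In particular $n>k$, so $\opt>0$.

\subsection{The internal procedure: \proc}

A copy reads three consecutive blocks $P_1,P_2,P_3$ from the start of the stream, of sizes $\alpha n$, $\alpha n$ and $\gamma n$.

\begin{description}
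\item[Phase 1.] Compute the reference clustering $\Ta:=\cA(P_1,k_+)$.
\item[Phase 2.] Compute the estimate $\psi:=R_s(P_2,\Ta)/(3\alpha)$ and the threshold $\theta:=\psi/(k\tau)$. Call a point $x$ \emph{far} if $\rho(x,\Ta)>\theta$.
\item[Phase 3.] The \emph{cell} of $c\in\Ta$ is the set of points of $P_3$ whose nearest center in $\Ta$ is $c$. When a point $x$ in the cell of $c$ arrives, select it if
\begin{itemize}
\item[(a)] $x$ is far, or
\item[(b)] this copy has not yet selected a point of the cell within distance $\theta$ of $c$, or
\item[(c)] this copy has so far selected at most $M$ points of the cell.
\end{itemize}
\end{description}

The third phases of the copies partition the stream after its first $2\alpha_1n$ points. By rules (a) and (b), every $x$ in the cell of $c$ satisfies
\begin{equation}\label{eq:cover}
x\notin\Tout\quad\Longrightarrow\quad\rho(x,c)\le\theta\ \text{ and }\ \rho(c,\Tout)\le\theta .
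\end{equation}

\section{Analysis}\label{sec:analysis}

We first introduce capped risks, then prove three lemmas about a single copy, and finally combine them. Failure probabilities are measured in units of $\varepsilon:=\delta'/(16k)$. Note that $2e^{-\ell}\le\varepsilon$.

\subsection{Capped risks}

For $\lambda\ge0$, define the \emph{capped risk}
\[
R^{\lambda}(S,T):=\sum_{x\in S}\min\{\lambda,\rho(x,T)\}.
\]
If $\lambda>0$, at most $R^\lambda(S,T)/\lambda$ points reach the cap, and the others contribute their true distance. Hence
\begin{equation}\label{eq:trim}
R^\lambda(S,T)\le r\lambda\quad\Longrightarrow\quad R_r(S,T)\le R^\lambda(S,T).
\end{equation}
We use the Chernoff bound in the following form, derived in Appendix~\ref{ap:chernoff}.

\begin{lemma}\label{lem:chernoff}
Let $W$ be a finite set, let $g:W\to[0,\lambda]$, and let $P$ be a uniformly random subset of $W$ of size $p|W|$. With probability at least $1-\varepsilon$,
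\[
\tfrac12\,p\,g(W)-\ell\lambda\ \le\ g(P)\ \le\ 2p\,g(W)+\ell\lambda .
\]
\end{lemma}

The next lemma passes from a sample to all of $X$. The set $T$ in it may depend on the sample.

\begin{lemma}\label{lem:transfer}
Let $P$ be a uniformly random subset of $X$ of size $pn>0$. With probability at least $1-k\varepsilon$, for all nonempty $T\subseteq X$ and all $\lambda>0$,
\[
R^\lambda(X,T)\le\opt+\frac2p\Big(R^\lambda(P,\OPT)+R(P,T)+k\ell\lambda\Big),
\]
and the same bound holds for $R(X,T)$ if every optimal center is within distance $\lambda$ of $T$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chernoff} to the indicator of each optimal cluster. With probability at least $1-k\varepsilon$, we have $\frac p2|C_i^*|\le|C_i^*\cap P|+\ell$ for all $i$. Put $d_i:=\min\{\lambda,\rho(c_i^*,T)\}$. By the triangle inequality, $d_i\le\min\{\lambda,\rho(y,c_i^*)\}+\rho(y,T)$ for every $y\in C_i^*\cap P$. Therefore
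\[
\frac p2\sum_i|C_i^*|\,d_i\ \le\ \sum_i|C_i^*\cap P|\,d_i+k\ell\lambda\ \le\ R^\lambda(P,\OPT)+R(P,T)+k\ell\lambda .
\]
Every $x\in C_i^*$ satisfies $\min\{\lambda,\rho(x,T)\}\le\rho(x,c_i^*)+d_i$. If $\rho(c_i^*,T)\le\lambda$, then even $\rho(x,T)\le\rho(x,c_i^*)+d_i$. Summing over $x\in X$ gives both claims.
\end{proof}

\subsection{Bounding the number of far points}

\begin{lemma}\label{lem:far}
In each copy, with probability at least $1-\varepsilon$, the block $P_3$ contains $O(k\ell)$ far points.
\end{lemma}

\begin{proof}
The distances counted in $R_s(P_2,\Ta)$ sum to $3\alpha k\tau\theta$, so at most $3\alpha k\tau\le450k\ell$ of them exceed $\theta$ (none, if $\theta=0$). Thus $P_2$ always contains at most $q:=s+450k\ell=O(k\ell)$ far points.

Condition on Phase 1, which fixes $\Ta$, and on the set $W:=P_2\cup P_3$. Then $P_2$ is a uniformly random subset of $W$, of relative size $\alpha/(\alpha+\gamma)\ge1/12$. Let $N:=\lfloor24(q+\ell)\rfloor+1=O(k\ell)$. If $|W|<N$, we are done. Otherwise, let $F$ consist of the $N$ points of $W$ furthest from $\Ta$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\varepsilon$,
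\[
|F\cap P_2|\ge N/24-\ell>q .
\]
In that case some point of $F$ is not far, so all far points of $W$ lie in $F$.
\end{proof}

\subsection{Bounding the capped risk of $\Ta$ and the threshold}

For the copy with parameter $\alpha$ we use the cap $\lambda:=\alpha\beta\,\opt/(k\ell)$. Let $\bar\lambda$ denote the cap of the last copy.

\begin{lemma}\label{lem:ref}
In each copy, with probability at least $1-(k+2)\varepsilon$,
\[
R^\lambda(X,\Ta)\le21\beta\,\opt\qquad\text{and}\qquad 2\theta\le\bar\lambda .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:chernoff} twice and Lemma~\ref{lem:transfer} once, which accounts for the failure probability.

Let $\eta:=\alpha\,\opt/\ell$. By Lemma~\ref{lem:chernoff},
\begin{equation}\label{eq:p1}
R^\eta(P_1,\OPT)\le2\alpha\,\opt+\ell\eta=3\alpha\,\opt=3\ell\eta .
\end{equation}
So \eqref{eq:trim} gives $R_{3\ell}(P_1,\OPT)\le3\alpha\,\opt$. Adding the trimmed points to $\OPT$ yields at most $k+3\ell\le k_+$ centers, with risk at most $3\alpha\,\opt$ on $P_1$. Moving each center to its nearest point in $P_1$ at most doubles its distance to any point of $P_1$. Hence $R(P_1,\Ta)\le6\alpha\beta\,\opt$.

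Since $\lambda\le\beta\eta$ and $\beta\ge1$, we also have $R^\lambda(P_1,\OPT)\le\beta R^\eta(P_1,\OPT)\le3\alpha\beta\,\opt$ by \eqref{eq:p1}. Lemma~\ref{lem:transfer} with $P=P_1$ now gives the first claim:
\[
R^\lambda(X,\Ta)\le\opt+\frac2\alpha\,(3+6+1)\,\alpha\beta\,\opt\le21\beta\,\opt .
\]

Given Phase 1, the block $P_2$ is a uniformly random subset of $X\setminus P_1$, of relative size $\alpha/(1-\alpha)\le3\alpha/2$. By Lemma~\ref{lem:chernoff},
\[
R^\lambda(P_2,\Ta)\le3\alpha R^\lambda(X,\Ta)+\ell\lambda\le64\alpha\beta\,\opt=64k\ell\lambda\le s\lambda .
\]
So \eqref{eq:trim} gives $R_s(P_2,\Ta)\le64\alpha\beta\,\opt$, and therefore
\[
\theta\le\frac{64\beta\,\opt}{3k\tau}=\frac{64}{450}\,\bar\lambda\le\frac{\bar\lambda}{2}. \qedhere
\]
\end{proof}

\subsection{Bounding the risk in the last selection phase}

\begin{lemma}\label{lem:last}
In the last copy, with probability at least $1-2k\varepsilon$, we have $R(P_3,\Tout)\le4R^\theta(P_3,\Ta)$.
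\end{lemma}

\begin{proof}
Condition on the first two phases. This fixes $\Ta$, $\theta$, the set $P_3$ and its cells, and leaves the order of $P_3$ uniformly random. Let $g(x):=\min\{\theta,\rho(x,\Ta)\}$, and consider a nonempty cell $V$ with center $c$. Call $y\in V$ \emph{good} if $g(y)\le3g(V)/|V|$. By Markov's inequality, at least two thirds of $V$ is good. Rule (c) selects the first $\lfloor M\rfloor+1$ points of $V$, or all of $V$ if it is smaller. So the probability that no good point of $V$ is selected is at most $3^{-M}\le\delta'/(8k_+)$. By a union bound, every nonempty cell has a selected good point, except with probability $\delta'/8=2k\varepsilon$.

Let $y$ be such a point in $V$. For $x\in V\setminus\Tout$, implication \eqref{eq:cover} gives $\rho(x,c)=g(x)$ and $\rho(c,\Tout)\le\min\{\theta,\rho(c,y)\}=g(y)$. Hence
\[
R(V,\Tout)\le g(V)+|V|\,g(y)\le4g(V).
\]
Summing over the cells proves the lemma.
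\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Lemmas~\ref{lem:far} and~\ref{lem:ref} to every copy. In the last copy, also apply Lemma~\ref{lem:last}, and Lemma~\ref{lem:transfer} with $P=P_3$. The total failure probability is at most
\[
(I+1)(k+3)\varepsilon+3k\varepsilon\le7k(I+1)\varepsilon<\delta/2 .
\]
In addition, the probability that some optimal center is among the first $2\alpha_1n$ points is at most $2\alpha_1k=\delta/2$. Assume from now on that none of these failures occurs.

\emph{Number of centers.} Besides its $O(k\ell)$ far points, a copy selects at most one point per cell by rule (b), and at most $M+1$ points per cell by rule (c). There are at most $k_+=O(k\ell)$ cells. Thus each of the first $I$ copies selects $O(k\ell)$ points, and the last copy, where $M=O(\ell)$, selects $O(k\ell^2)$. Both $I$ and $\ell$ are $O(\log(k/\delta))$, which proves part 1.

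\emph{Risk.} Every optimal center arrives in the third phase of some copy. By \eqref{eq:cover} and Lemma~\ref{lem:ref} for that copy, it is within distance $2\theta\le\bar\lambda$ of $\Tout$. In the last copy, Lemmas~\ref{lem:last} and~\ref{lem:ref} give
\[
R(P_3,\Tout)\le4R^{\bar\lambda}(X,T_{\bar\alpha})\le84\beta\,\opt .
\]
The second claim of Lemma~\ref{lem:transfer}, with $T=\Tout$, cap $\bar\lambda$ and $p=1-2\bar\alpha\ge2/3$, now yields
\[
R(X,\Tout)\le\opt+3\Big(\opt+84\beta\,\opt+\tfrac16\beta\,\opt\Big)\le257\beta\,\opt . \qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

The trimmed risk and the capped risk play complementary roles. The algorithm can compute the trimmed risk without knowing $\opt$. The caps depend on $\opt$, but they appear only in the analysis, and the one-way comparison \eqref{eq:trim} is all that is needed to connect the two.

The proof also separates the two parts of the theorem. Lemma~\ref{lem:far} uses neither the triangle inequality nor the quality of $\cA$. The bound on the number of centers therefore holds for any nonnegative dissimilarity function, and for any subroutine that returns at most $k_+$ centers.

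\begin{thebibliography}{99}

\bibitem[Bhaskara and Ruwanpathirana(2020)]{BR20}
A.~Bhaskara and A.~K. Ruwanpathirana.
Robust algorithms for online $k$-means clustering.
In \emph{ALT}, pages 148--173, 2020.

\bibitem[Bhaskara et~al.(2019)Bhaskara, Vadgama, and Xu]{BVX19}
A.~Bhaskara, S.~Vadgama, and H.~Xu.
Greedy sampling for approximate clustering in the presence of outliers.
In \emph{NeurIPS}, pages 11148--11157, 2019.

\bibitem[Charikar et~al.(2001)Charikar, Khuller, Mount, and Narasimhan]{CKMN01}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers.
In \emph{SODA}, pages 642--651, 2001.

\bibitem[Grunau and Rozho\v{n}(2022)]{GR22}
C.~Grunau and V.~Rozho\v{n}.
Adapting $k$-means algorithms for outliers.
In \emph{ICML}, 2022. Numbering follows arXiv:2007.01118.

\bibitem[Hess and Sabato(2020)]{HS20}
T.~Hess and S.~Sabato.
Sequential no-substitution $k$-median-clustering.
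In \emph{AISTATS}, pages 962--972, 2020.

\bibitem[Hess et~al.(2021)Hess, Moshkovitz, and Sabato]{HMS21}
T.~Hess, M.~Moshkovitz, and S.~Sabato.
A constant approximation algorithm for sequential random-order no-substitution $k$-median clustering.
In \emph{NeurIPS}, 2021. Numbering follows arXiv:2102.04050.

\bibitem[Hoeffding(1963)]{Ho63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Indyk(1999)]{In99}
P.~Indyk.
Sublinear time algorithms for metric space problems.
In \emph{STOC}, pages 428--434, 1999.

\bibitem[Kleinberg(2005)]{Kl05}
R.~Kleinberg.
A multiple-choice secretary algorithm with applications to online auctions.
In \emph{SODA}, pages 630--631, 2005.

\bibitem[Liberty et~al.(2016)Liberty, Sriharsha, and Sviridenko]{LSS16}
E.~Liberty, R.~Sriharsha, and M.~Sviridenko.
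An algorithm for online $k$-means clustering.
In \emph{ALENEX}, pages 81--89, 2016.

\bibitem[Meyerson et~al.(2004)Meyerson, O'Callaghan, and Plotkin]{MOP04}
A.~Meyerson, L.~O'Callaghan, and S.~Plotkin.
A $k$-median algorithm with running time independent of data size.
\emph{Machine Learning}, 56:61--87, 2004.

\bibitem[Moshkovitz(2021)]{Mo21}
M.~Moshkovitz.
Unexpected effects of online no-substitution $k$-means clustering.
In \emph{ALT}, pages 892--930, 2021.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:chernoff}}\label{ap:chernoff}

We use Theorem~4 of \citet{Ho63}: if $Z$ and $Z'$ are the sums of $m$ uniform draws from a finite list of real numbers, taken without and with replacement respectively, then $\E f(Z)\le\E f(Z')$ for every continuous convex function $f$.

\begin{proof}
The case $\lambda=0$ is trivial, so rescale to $\lambda=1$ and put $\mu:=p\,g(W)$. For real $t$ and $u\in[0,1]$, convexity gives $e^{tu}\le1+(e^t-1)u$. Hoeffding's comparison therefore yields
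\[
\E\,e^{t\,g(P)}\le\Big(1+(e^t-1)\frac{g(W)}{|W|}\Big)^{p|W|}\le\exp\big((e^t-1)\mu\big).
\]
By Markov's inequality with $t=1$ and $t=-1$,
\begin{align*}
\Prob[g(P)>2\mu+\ell]&\le e^{(e-3)\mu-\ell}\le e^{-\ell},\\
\Prob[g(P)<\mu/2-\ell]&\le e^{(1/e-1/2)\mu-\ell}\le e^{-\ell}.
\end{align*}
The two probabilities sum to at most $2e^{-\ell}\le\varepsilon$.
\end{proof}

\section{Rounding the phase lengths}\label{ap:round}

The original description of \munsc\ does not say how to round when $\delta n/(4k)$ is not an integer. The following convention works for every $n$. If $n\le6k$, select all points. Otherwise, set
\[
\alpha_1:=\frac{\max\{1,\lfloor\delta n/(4k)\rfloor\}}{n},\qquad\alpha_i:=2^{i-1}\alpha_1,
\]
and also select the first two points of the stream. All phase lengths are then integers, and $\opt>0$. Since $\delta/(8k)\le\alpha_1\le1/6$, we still have $0\le I=O(\log(k/\delta))$.

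The proof uses the value of $\alpha_1$ in just one other place, to handle optimal centers among the first $2\alpha_1n$ points. If $\delta n\ge4k$, the probability that there is such a center is still at most $2\alpha_1k\le\delta/2$. If $\delta n<4k$, this prefix consists of two selected points, so any optimal center in it is at distance zero from $\Tout$. The rest of the proof is unchanged.

\end{document}
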